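# Heavy-tailed Independent Component Analysis with Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In independent component analysis (ICA) one observes samples of $X=AS$, where $A$ is an unknown invertible matrix and $S$ has independent non-Gaussian coordinates, and the goal is to undo the mixing. Efficient algorithms are known when the sources have infinite variance, and also when an adversary controls a constant fraction of the sample. We give the first polynomial-time algorithm that handles both at once. It recovers every source to any fixed accuracy, and the fraction of outliers it tolerates depends on neither the dimension nor $A$. It applies to non-Gaussian sources with finite variance or with power-law tails of index above one, and it needs no density, symmetry or cumulant condition. We also give an efficient outlier-robust estimator of the centroid body. The main ingredient is a sum-of-squares certificate that a heavy-tailed sample can be rebuilt from any large part of itself.

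## 1 Introduction

An ICA model is a random vector $X=AS$ in $\mathbb R^n$, where the mixing matrix $A$ is invertible and the sources $S_1,\dots,S_n$ are independent. If the sources are not Gaussian, the law of $X$ determines them up to order and scale [Com94]. The classical efficient algorithms, such as [FJK96, GVX14], rely on moments of order four or more.

Anderson, Goyal, Nandi and Rademacher [AGNR15] showed that $1+\gamma$ moments suffice, and a more practical variant followed in [AGNR17]. Their algorithm orthogonalizes the model using the centroid body of $X$ and then damps the tails. Both papers suggest, informally, that methods for heavy tails should also protect against outliers. Their guarantees, however, are for uncorrupted samples.

Outliers have been studied separately, following the first efficient robust estimators in high dimension [DKK+16, LRV16]. The robust ICA algorithm of Lai, Rao and Vempala [LRV16] has an error that grows with the dimension and the condition number. Kothari and Steurer [KS17] removed both dependences, for sources with bounded sixth moments and nonzero fourth cumulant. Jia, Kothari and Vempala [JKV23] obtained optimal error in total variation for uniform sources. To our knowledge, no efficient algorithm with a dimension-free tolerance for outliers was known once the fourth moments are infinite.

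Can heavy-tailed ICA be solved efficiently when a constant fraction of the data is adversarial?

Composing the known algorithms does not answer this. For $1.5$-stable sources, damping that retains a constant share of the sample leaves sources with kurtosis of order $n$, and then the bounds of [KS17] give nothing for a constant fraction of outliers. The underlying difficulty is that robust algorithms recognize outliers by their large effect on low-order moments, and with heavy tails honest points have the same effect.

### 1.1 Our results

A sample is *$\epsilon$-corrupted* if it arises from an i.i.d. sample after an adversary, who sees everything, replaces at most an $\epsilon$ fraction of the points. The *centroid body* $\Gamma X$ is the convex body with support function $u\mapsto\mathbb E|\langle u,X\rangle|$.

A real random variable $Y$ with $\mathbb EY=0$ and $\mathbb E|Y|=1$ is *$(\gamma,M)$-regular* if its truncated variance $V(t)=\mathbb E\min(Y^2,t^2)$ satisfies
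$$V(\lambda t)\le M\lambda^{1-\gamma}V(t)\qquad\text{for all }\lambda,t\ge1.\tag{1}$$
After centering and scaling, every nondegenerate law with finite variance is regular for some $\gamma,M>0$. So is every law in the domain of attraction of a stable law of index $\alpha>1$, since $V$ is then regularly varying of index $2-\alpha$. In particular, all Pareto, Student and stable laws with a finite mean are regular. With exponent $2-\gamma$ in place of $1-\gamma$, (1) is Feller's condition for stochastic compactness [Fel67].

In both theorems $n\ge2$, and the algorithm is given bounds $0<s_m\le\sigma_{\min}(A)$ and $s_M\ge\sigma_{\max}(A)$.

**Theorem 1 (Robust heavy-tailed ICA).** *For all $\gamma,M,\Delta,\eta>0$ there are $\epsilon>0$ and a randomized algorithm with the following property. Let $X=AS$ be an ICA model whose sources are $(\gamma,M)$-regular and at Kolmogorov distance at least $\Delta$ from every Gaussian. From an $\epsilon$-corrupted sample of size $\mathrm{poly}(n)$, in time $\mathrm{poly}(n)\log(2s_M/s_m)$, the algorithm computes $u_1,\dots,u_n,b_1,\dots,b_n\in\mathbb R^n$. With probability at least $0.9$, after reordering and for some scalars $\alpha_j\neq0$,*
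$$\mathbb E\big|\alpha_j^{-1}\langle u_j,X\rangle-S_j\big|\le\eta\qquad\text{and}\qquad\alpha_jb_j-A_j\in\eta\,\Gamma X\qquad\text{for every }j.$$
*The constant $\epsilon$ and the polynomials depend only on $\gamma,M,\Delta,\eta$.*

The first conclusion says that every source is separated, and by Khintchine's inequality it implies $\|\alpha_j^{-1}A^Tu_j-e_j\|_2=O(\eta)$. The second recovers the columns $A_j$. If the variances are at most $\sigma^2$, it gives $\|A^{-1}(\alpha_jb_j-A_j)\|_2\le\sigma\eta$, the kind of error bounded in [KS17].

The first phase of the algorithm has a quantitative guarantee of its own.

**Theorem 2 (Robust centroid body).** *For all $\gamma,M>0$ there are $C,c>0$ with the following property. Let $X=AS$ be an ICA model with symmetric $(\gamma,M)$-regular sources, and let $0<\epsilon\le c$. From an $\epsilon$-corrupted sample of size $N=\mathrm{poly}(n/\epsilon)$, in time $\mathrm{poly}(n/\epsilon)\log(2s_M/s_m)$, Algorithm 1 computes points $x'_1,\dots,x'_N$ such that, with probability at least $0.9$,*
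$$\Big|\frac1N\sum_k|\langle u,x'_k\rangle|-\mathbb E|\langle u,X\rangle|\Big|\le C\epsilon^c\,\mathbb E|\langle u,X\rangle|\qquad\text{for all }u\in\mathbb R^n.$$

Theorem 1 has two limitations. First, its constants come from compactness arguments, and the degree of its polynomials depends on $\eta$. It therefore does not replace the explicit error bounds of [AGNR15] for clean data or of [KS17] for light tails. Second, (1) asks for more than a finite moment of order above one, because it also excludes very long gaps in the tail. Sources with such gaps, and sources without a mean, remain open.

*Idea of the algorithm.* There are three phases. We clean the sample. We then compute a list of polynomially many linear forms that contains an approximation to each source. Finally we pick out the sources by two-dimensional independence tests, on which outliers have little effect.

*Cleaning without moments.* View a linear form as a function on the sample, in $L_q$ with $q$ slightly above one. We construct an operator that fixes every linear form of the sources and whose output on any small set of sample points is small. The second property is a statement about the dual space $L_p$, with $p$ an even integer, and it has a sum-of-squares proof. Such operators can be searched for by semidefinite programming, and applying them repeatedly shrinks the influence of the outliers geometrically.

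*Excluding impostors.* With heavy tails, non-Gaussianity does not identify a source. A sum of many stable sources with tiny coefficients has exactly the law of a single source. We separate the two cases by conditioning on a large value of the candidate. A true source leaves the rest of the data unchanged. We show that if a candidate with a diffuse part passed our tests, its law would be both infinitely divisible and subgaussian, and hence Gaussian.

*Enumeration.* The solutions that remain are approximately sparse in an unknown basis, so they have a net of polynomial size. We give a rounding procedure that finds such a net.

*Previous work related to our techniques.* Treating a sum-of-squares certificate as an unknown of a polynomial system is due to [KS17, HL18]. Our rounding builds on reweighting [BKS15] and on random contraction of pseudo-moments [MSS16]. Lemma 4 is a sum-of-squares version of Rosenthal's inequality [Ros70] and of the $L_p$-boundedness of the first Hoeffding projection [Bou80]. Lemma 3 adapts a correction argument of [AGM03]. The identity in Lemma 10(d) is of the type used in Stein's method for infinitely divisible laws [AH19]. Characteristic-function measures of dependence, as in our last phase, are standard in ICA [CB05].

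*Organization.* Sections 3–5 analyze the cleaning phase and prove Theorem 2. Section 6 gives a polynomial system satisfied by each source, Section 7 shows that its solutions are sparse, and Section 8 enumerates them. Sections 9 and 10 complete the proof of Theorem 1.

## 2 Preliminaries

We may assume $\gamma\le1/2$. Put $q_1=1+\gamma/2$, and let $p\ge4$ be the least power of two with $q:=p/(p-1)<q_1$. The letters $C,c$ denote positive constants that depend only on $\gamma,M$ and may change from line to line. Taking $t=1$ in (1) gives $\Pr(|Y|>\lambda)\le M\lambda^{-1-\gamma}$, so $\mathbb E|Y|^{q_1}\le C$.

Until Section 9 the sources are symmetric and $(\gamma,M)$-regular. From Section 6 on, their laws lie in a fixed weakly compact set $\mathcal C$ of such laws that contains no Gaussian.

Apart from one initial truncation, our algorithms commute with invertible linear maps. So the analysis uses coordinates in which $A=I$. We write $\|v\|_S=\mathbb E|\langle v,S\rangle|$ and note that $\|v\|_\infty\le\|v\|_S$. We count arithmetic operations, treat semidefinite programs as exactly solvable in polynomial time, and do not track bit precision.

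### 2.1 Results on sums of squares

For real polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. When a system $\mathcal A$ of polynomial equations is in force, this is understood modulo $\mathcal A$. A constraint $g\ge0$ is encoded as $g=z^2$ with a new variable $z$. The degree of every such proof below is bounded in terms of $p$ and the degrees of the polynomials involved.

The relation $0\preceq f$ is preserved by sums, products and substitutions. In particular, $\pm f\preceq g$ and $\pm f'\preceq g'$ imply $\pm ff'\preceq gg'$. Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. A univariate inequality on an interval, or a homogeneous bivariate inequality on the positive quadrant, follows from the inequalities defining that set.

Summing the tangent-line inequality for $x^k$ gives Jensen's inequality: for even $k$ and constants $\lambda_i\ge0$,
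$$\Big(\sum\lambda_ix_i\Big)^k\preceq\Big(\sum\lambda_i\Big)^{k-1}\sum\lambda_ix_i^k.$$
Let $\mathrm E$ denote the average over a finite probability space $\Omega$, and let $\xi$ be a function on $\Omega$ whose values are indeterminates. For a real function $f$, Jensen's inequality with weights $|f|^q$ gives Hölder's inequality $(\mathrm Ef\xi)^p\preceq\|f\|_q^p\,\mathrm E\xi^p$.

A *pseudo-expectation* of degree $d$ for $\mathcal A$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ that sends $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the equations. For fixed $d$, a semidefinite program of polynomial size finds one or shows that none exists. Every real solution defines one. If $\tilde{\mathbb E}h^2>0$, the *reweighting* $f\mapsto\tilde{\mathbb E}[h^2f]/\tilde{\mathbb E}h^2$ is a pseudo-expectation of degree $d-2\deg h$.

For a linear operator $R$ on $\mathbb R^\Omega$ with adjoint $R^*$, the *certified norm* $[\![R]\!]$ is the least $a\ge0$ with
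$$\mathrm E(R^*\xi)^p\preceq a^p\,\mathrm E\xi^p.$$
By Jensen's inequality and substitution, this is a submultiplicative norm. It dominates the operator norm on $L_q$. Conditional expectations, and multiplications by functions bounded by $1$, have certified norm at most $1$. The rank-one operator $f\mapsto h\,\mathrm E[gf]$ has certified norm at most $\|h\|_q\|g\|_p$. Operators act on vector-valued functions coordinate by coordinate.

### 2.2 Results from probability

**(P1)** Consider a linear functional on polynomials in countably many variables that sends $1$ to $1$ and is nonnegative on squares. Suppose that the moments $m_k$ of each variable satisfy $\sum_km_{2k}t^{2k}/(2k)!<\infty$ for all $t$. Then the functional is the expectation of a joint law of real random variables, and polynomials are dense in every $L_k$, $1\le k<\infty$, of that law. This is Nussbaum's theorem [Nus65; Sch17, Ch. 14] together with Kolmogorov extension.

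**(P2)** Weak limits of infinitely divisible laws are infinitely divisible. A nondegenerate infinitely divisible law with subgaussian tails is Gaussian [Sat99, §§7, 26].

**(P3)** Let $Y_1,Y_2$ be independent, and count constants as Gaussian. If $Y_1+Y_2$ is Gaussian, so is $Y_1$ (Cramér). If $a_1Y_1+a_2Y_2$ and $a'_1Y_1+a'_2Y_2$ are independent and $a_1a'_1\ne0$, then $Y_1$ is Gaussian (Darmois–Skitovich). See [KLR73].

**(P4)** For symmetric $N\times N$ matrices $M_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iM_i\|\le C\|\sum M_i^2\|^{1/2}\sqrt{\log 2N}$ [Tro12].

**(P5)** In a Hilbert space, the convex hull of $m$ vectors of norm at most $W$ is covered by $m^{\lceil W^2/\kappa^2\rceil}$ balls of radius $\kappa$ (Maurey; see [Pis81]).

**(P6)** Let $(S^{(k)},\chi^{(k)})$, $k\le N$, be i.i.d. copies of $(S,\chi)$ with $|\chi|\le1$, and let $h$ be $1$-Lipschitz with $h(0)=0$. Symmetrization and contraction [LT91, Ch. 4] give, with random signs $\sigma_k$,
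$$\mathbb E\sup_{\|v\|_\infty\le R}\Big|\frac1N\sum_kh(\langle v,S^{(k)}\rangle)\chi^{(k)}-\mathbb E\,h(\langle v,S\rangle)\chi\Big|\le4R\sum_j\mathbb E\Big|\frac1N\sum_k\sigma_kS_j^{(k)}\Big|\le CRnN^{-c}.$$

## 3 A reference space for the sample

For the analysis only, we replace the clean sample by a space on which low-order independence is exact.

Write $S_j=\mathrm{sgn}_j\,Q_j(U_j)$, where $\mathrm{sgn}_j$ is a random sign, $U_j$ is uniform in $[0,1)$, and $Q_j$ is the quantile function of $|S_j|$, with $Q_j(0)=0$. Let $Z_j\in\{\pm1\}^B$ encode the sign and the first $B-1$ binary digits of $U_j$. Let $s_j=s_j(Z_j)$ be obtained from $S_j$ by dropping the other digits.

Put $h=2^{1-B}$. Monotonicity of $Q_j$ gives
$$\mathbb E|S_j-s_j|^q\le\mathbb E|S_j|^q-\mathbb E|s_j|^q\le\int_{1-h}^1Q_j^q\le C2^{-cB}.\tag{2}$$
Also $\Pr(|s_j|>t)$ is a multiple of $h$ lying between $\Pr(|S_j|>t)-h$ and $\Pr(|S_j|>t)$. So it is either zero or at least half of $\Pr(|S_j|>t)$. Hence $s_j$ satisfies (1) with $2M$ in place of $M$. For large $B$ we have $\mathbb E|s_j|\ge1/2$, and so $\mathbb E\min(s_j^2,1)\ge c$.

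For a set $\alpha$ of bit positions, the *character* $\chi_\alpha$ is the product of those bits. Its *order* is the number of blocks $Z_j$ it involves. Let $S^{(k)},Z^{(k)}$, $k\in[N]$, be the clean sample and its bits.

**Lemma 3.** *Let $d>p$ and $0<\epsilon<1/2$. For suitable $2^B=\mathrm{poly}(n/\epsilon)$ and all $N\ge(n/\epsilon)^{Cd}$, the following holds with probability at least $0.98$. There is a finite probability space $\Omega$ carrying a uniform index $k\in[N]$ and $d$-wise independent uniform blocks $Z_1,\dots,Z_n$. It has a subset $\Omega_0$ of measure $1-\epsilon$, independent of $k$, on which*
$$Z=Z^{(k)}\qquad\text{and}\qquad S^{(k)}=(I+\mathcal E_0)s,$$
*where $s=(s_j(Z_j))_j$ and $\mathcal E_0$ is an operator with $[\![\mathcal E_0]\!]\le\epsilon$.*

*Proof.* Let $\hat\chi_\alpha$ be the sample mean of $\chi_\alpha$, and let sums over $\alpha$ range over orders $1,\dots,d$. With probability at least $0.99$ we have $\sum|\hat\chi_\alpha|\le\epsilon$.

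Let $\Omega_0$ have one point for each $k$, with mass $(1-\epsilon)/N$ and bits $Z^{(k)}$. For each $k$ and each $Z\in\{\pm1\}^{nB}$, add a point with index $k$, bits $Z$ and mass
$$\frac{\epsilon-(1-\epsilon)\sum_\alpha\hat\chi_\alpha\chi_\alpha(Z)}{N2^{nB}}\ge0.$$
All characters of orders $1,\dots,d$ now have mean zero.

Let $h_j=1_{\Omega_0}(S_j^{(k)}-s_j)$. By (2), $\sum_j\|h_j\|_q\le\epsilon/2$ with probability at least $0.99$. Take $\mathcal E_0f=\sum_jh_j\,\mathrm E[\mathrm{sgn}_jf]/\mathrm E|s_j|$. ∎

From now on $\mathrm E$ and the norms $\|\cdot\|_q$ refer to $\Omega$. Functions on the sample are functions of $k$, and $\mathrm E_0$ denotes conditional expectation given $k$. An operator $R$ on $\mathbb R^N$ is identified with $R\mathrm E_0$.

## 4 Flat operators

Let $P_j$ be the orthogonal projection onto the functions of $Z_j$ that are odd in $\mathrm{sgn}_j$.

**Lemma 4.** *Let $g_j$ be an odd function of $Z_j$ with indeterminate values, and put $A_l=\sum_j\mathrm Eg_j^l$. Then*
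$$\mathrm E\Big(\sum_jg_j\Big)^p\preceq C\big(A_p+A_2^{p/2}\big).$$
*If $g_j=P_j\xi$, then $A_2\preceq\mathrm E\xi^2$ and $A_p\preceq(p-1)\mathrm E\xi^p$. Consequently $[\![\sum_jt_jP_j]\!]\le C$ whenever $t_j^2\preceq1$ for all $j$, even if the $t_j$ are polynomials.*

*Proof.* In the expansion of the $p$th power, only terms in which each index occurs an even number of times survive. So it suffices to bound products $A_{l_1}\cdots A_{l_m}$ with even $l_i\ge2$ summing to $p$.

The binary form $g^2g'^2(g^{l-2}-g'^{l-2})(g^{l'-2}-g'^{l'-2})$ is nonnegative. Summing it over two independent choices of an index and a point gives $A_lA_{l'}\preceq A_2A_{l+l'-2}$. Hence the product is at most
$$A_2^{m-1}A_{p-2m+2}=\sum_j\mathrm E\,g_j^2\,(g_j^2)^{p/2-m}A_2^{m-1}\preceq\sum_j\mathrm E\,g_j^2\big(g_j^{p-2}+A_2^{p/2-1}\big).$$
This proves the first claim.

Now let $g_j=P_j\xi$. We show $A_l\preceq(l-1)\mathrm E\xi^l$ for $l=2,4,8,\dots$. The case $l=2$ is Bessel's inequality. For the inductive step, let $h_j+\mathrm E\xi^l$ be the conditional expectation of $\xi^l$ given the bits of $Z_j$ other than the sign. Jensen's inequality gives $g_j^l\preceq\mathrm E\xi^l+h_j$. Therefore
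$$g_j^{2l}\preceq g_j^l\,\mathrm E\xi^l+\tfrac12g_j^{2l}+\tfrac12h_j^2.$$
Bessel's inequality gives $\sum_j\mathrm Eh_j^2\preceq\mathrm E\xi^{2l}$. So $A_{2l}\preceq2A_l\,\mathrm E\xi^l+\mathrm E\xi^{2l}\preceq(2l-1)\mathrm E\xi^{2l}$. ∎

Call an operator $R$ *$(\delta,H)$-flat* if
$$\mathrm E(R^*\xi)^p\preceq\delta^p\,\mathrm E\xi^p+H^p(\mathrm E\xi^2)^{p/2}.$$
For $a:\Omega\to[0,1]$, Jensen's inequality gives $(\mathrm Ea^2\xi^2)^{p/2}\preceq(\mathrm Ea)^{p/2-1}\mathrm E\xi^p$. So a flat operator satisfies
$$[\![aR]\!]\le\delta+H(\mathrm Ea)^{1/4}.\tag{3}$$
Moreover $aR$ and $\mathrm E_0R$ are $(\delta,H)$-flat, and $RR'$ is $(\delta[\![R']\!],H[\![R']\!])$-flat.

The next lemma is where regularity is needed. Its operator computes the large values of a source from smaller and much more frequent ones.

**Lemma 5.** *For $0<\delta\le1/2$ there is a $(\delta,H)$-flat operator $K$ with $Ks=s$, where $H=H(\delta)=\delta^{-C}$.*

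*Proof.* Fix one source. In this proof write $s$ for $s_j$ and $V$ for its truncated variance. For $t\ge1$ we have $V(t)\le\mathrm E[s^2;|s|\le\lambda t]+V(\lambda t)/\lambda^2$. Also $\Pr(|s|>2^it)\le V(2^it)/(2^it)^2$. So by (1), for a large enough constant $\lambda$,
$$\mathrm E[s^2;|s|\le\lambda t]\ge V(t)/2,\qquad\mathrm E[|s|^q;|s|>t]\le Ct^{q-2}V(t).\tag{4}$$

Let $\Lambda\ge\max(4,\lambda^2)$. Set $t_{-1}=0$ and $t_0=1$, and define $t_{i+1}$ by $V(t_{i+1})=\Lambda V(t_i)$. Once this has no solution, all further $t_i$ are $\infty$. Since $V(t)/t^2$ is nonincreasing, $t_{i+1}\ge\lambda t_i$. By (1), also $t_{i+1}/t_i\ge(\Lambda/2M)^{1/(1-\gamma)}$. For $i\ge0$ with $t_i<\infty$, put
$$J_i=\{t_{i-1}<|s|\le\lambda t_i\},\qquad I_i=\{t_{i+1}<|s|\le t_{i+2}\},\qquad m_i=\mathrm E[s^2;J_i].$$
By (4), $m_i\ge V(t_i)/4$. The sets $I_i$ are disjoint, and each point lies in at most two sets $J_i$. Define
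$$k_if=s1_{I_i}\,\frac{\mathrm E[fs;J_i]}{m_i},\qquad k_\circ f=s1_{\{|s|\le t_1\}}\,\frac{\mathrm E[fs;J_0]}{m_0},\qquad K_j=k_\circ+\sum_ik_i.$$
Then $K_js=s$ and $K_j=K_jP_j$.

The function $k_i^*g$ is odd and supported on $J_i$. By Cauchy–Schwarz, $\mathrm E(k_i^*g)^2\preceq4\Lambda^2\mathrm E[g^2;I_i]$. By Hölder's inequality, $\mathrm E(k_i^*g)^p\preceq\delta_i^p\,\mathrm E[g^p;I_i]$ with $\delta_i=\|s1_{I_i}\|_q\|s1_{J_i}\|_p/m_i$. Using (4) and $\|s1_{J_i}\|_p^p\le(\lambda t_i)^{p-2}m_i$, we get
$$\delta_i^q\le C\Lambda\,(t_i/t_{i+1})^{2-q}\le C\Lambda^{1-(2-q)/(1-\gamma)}=C\Lambda^{-c},$$
because $q<1+\gamma$. Finally, $(k_\circ^*g)^2\preceq C\Lambda\,\mathrm Eg^2$ pointwise. Summing over $i$ with the bounded overlap gives
$$\mathrm E(K_j^*g)^2\preceq C\Lambda^2\,\mathrm Eg^2,\qquad\mathrm E(K_j^*g)^p\preceq C\Lambda^{-c}\,\mathrm Eg^p+C\Lambda^{p/2}(\mathrm Eg^2)^{p/2}.$$

Let $K=\sum_jK_j$, so that $K^*\xi=\sum_jK_j^*P_j\xi$. Lemma 4 gives $\mathrm E(K^*\xi)^p\preceq C\Lambda^{-c}\mathrm E\xi^p+C\Lambda^p(\mathrm E\xi^2)^{p/2}$. Take $\Lambda=\delta^{-C}$. ∎

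We record one consequence:
$$c\|v\|_S\le\|\langle v,s\rangle\|_1\le\|\langle v,s\rangle\|_q\le C\|v\|_S,\qquad(\mathbb E|\langle v,S\rangle|^q)^{1/q}\le C\|v\|_S.\tag{5}$$
To see this, let $f=\langle v,s\rangle=Kf$, with $\delta=1/4$. By (3), the set where $|f|>C\|f\|_1$ carries at most half of the norm $\|f\|_q$. Hence $\|f\|_q\le2C\|f\|_1$, and the same holds for fully independent blocks. By duality and Lemma 4, $\|f\|_q$ is within a constant factor of the supremum of $\mathrm Efg$ over sums $g=\sum g_j$ of odd functions with $\|g\|_p\le1$. This supremum is the same on all $p$-wise independent spaces. Finally (2) lets us pass from $s$ to $S$.

## 5 Cleaning the sample

> **Algorithm 1 (Cleaning).**
> *Input:* an $\epsilon$-corrupted sample $x=(x_k)_{k\in[N]}$, the bounds $s_m,s_M$, and $\delta$. Let $H=H(\delta)$.
> 1. Replace by $0$ every point of norm above $100nNs_M$. Set $\omega=(1,\dots,1)$.
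> 2. Repeat $C\log(nNs_M/s_m)$ times: find $\omega'\in[0,1]^N$ with $\mathrm E\omega'\ge1-2\epsilon$ and an $(8\delta,8H)$-flat operator $R$ on $\mathbb R^N$ such that $\omega'x=R(\omega x)$; then set $\omega=\omega'$.
> 3. Return $x'=\omega x$.

Each search in step 2 is a semidefinite program of size $N^{O(p)}$. To express flatness, bound $(R^*\xi)_k^p$ by repeated squaring, using auxiliary forms of degrees $2,4,\dots,p$. Each constraint $h^2\preceq h'$ is a linear matrix inequality in the coefficients of $h$ and a Gram matrix of $h'$, by Schur complements.

**Lemma 6 (Correctness of Algorithm 1).** *Let $\delta\le c$ and $H\epsilon^{1/4}\le\delta$. With probability at least $0.97$, all the programs are feasible and $x'=(I+\mathcal E)s$ for an operator with $[\![\mathcal E]\!]\le C\delta$.*

*Proof.* Assume the conclusion of Lemma 3. With probability at least $0.99$, step 1 changes no clean point. Let $1_{\rm in}$ indicate the points of $\Omega_0$ whose index is uncorrupted, and let $1_{\rm out}=1-1_{\rm in}$. Then $\mathrm E1_{\rm out}\le2\epsilon$ and $1_{\rm in}x=1_{\rm in}(I+\mathcal E_0)s$.

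*Feasibility.* Let $D$ be the set where $1_{\rm out}=1$ or $\omega<1/2$. It has measure at most $6\epsilon$. Since $Ks=s$,
$$1_{D^c}\,x=(I-1_DK+1_{D^c}\mathcal E_0)s.$$
By (3), the operator on the right is within $1/2$ of the identity in certified norm. So its inverse has certified norm at most $2$. It follows that $s=G(\omega x)$ for an operator $G$ with $[\![G]\!]\le4$.

Since $[\![\mathcal E_0K]\!]\le\delta$, the operator $(I+\mathcal E_0)K$ is $(2\delta,2H)$-flat. Thus
$$\omega'=\mathrm E_01_{\rm in},\qquad R=\mathrm E_0\,1_{\rm in}(I+\mathcal E_0)KG\,\mathrm E_0$$
is a feasible pair.

*Contraction.* Suppose $\omega x=(I+\mathcal E)s$, and let $(\omega',R)$ be any feasible pair. Then
$$\omega'x=1_{\rm in}\omega'(I+\mathcal E_0)s+1_{\rm out}R(I+\mathcal E)s=(I+\mathcal E')s,$$
where
$$\mathcal E'=-(1-1_{\rm in}\omega')K+1_{\rm in}\omega'\mathcal E_0+1_{\rm out}R(I+\mathcal E).$$
By (3), $[\![\mathcal E']\!]\le C\delta(1+[\![\mathcal E]\!])$. Initially we can take $\mathcal E$ to be a sum of $n$ rank-one operators, as in Lemma 3, with $[\![\mathcal E]\!]\le Cn^2Ns_M/s_m$. The stated number of rounds suffices. ∎

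*Proof of Theorem 2.* Take $d=p+1$ and $\delta=\epsilon^c$. By Lemma 6 and (5), $\mathrm E|\langle v,x'\rangle|$ differs from $\mathrm E|\langle v,(I+\mathcal E_0)s\rangle|$ by at most $C\delta\|v\|_S$. By Hölder's inequality, the complement of $\Omega_0$ contributes at most $C\epsilon^{1/p}\|v\|_S$ to the latter. What remains is $(1-\epsilon)N^{-1}\sum_k|\langle v,S^{(k)}\rangle|$. By (P6) and $\|v\|_\infty\le\|v\|_S$, with probability at least $0.99$ this is $(1\pm2\epsilon)\|v\|_S$ for all $v$. ∎

## 6 A polynomial system for one source

Fix a small $\tau>0$. Choose a finite symmetric grid $\mathcal Y\subset\tau\mathbb Z$ such that rounding any $(\gamma,M)$-regular variable toward zero into $\mathcal Y$ changes it by at most $2\tau$ in $L_q$. We may use the same grid for the $s_j$. From now on we take $\delta$, and then $\epsilon$, small in terms of $\tau$. In particular,
$$x'=(I+\mathcal E)s,\qquad[\![\mathcal E]\!]\le\tau.\tag{6}$$

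Let $C_0$ be a large constant depending only on $\gamma,M$. A law $\mu$ on $\mathcal Y$ is *admissible* if its probabilities are multiples of $1/N$, its $q_1$th absolute moment is at most $C_0$, and it is within $C_0\tau$ of a fixed finite $\tau$-net of $\mathcal C$ in the Wasserstein distance $W_1$. There are polynomially many admissible laws. We write $\mu(f)$ for the mean of $f$ under $\mu$.

For admissible $\mu$ we define a system $\mathcal A_\mu$. Its main variables are a vector $u\in\mathbb R^n$ and indicators $w_{k,a}$ for $k\in[N]$, $a\in\mathcal Y$. The indicators assign a grid value $y_k$ to each sample point. For $f:\mathcal Y\to\mathbb R$, write $f(y)_k=\sum_af(a)w_{k,a}$. Put
$$b=\frac{\mathrm E[\mathrm{sign}(y)\,x']}{\mu(|\cdot|)},\qquad x^\perp=x'-by.$$
Thus $y$ is a candidate source, $b$ is its column, and $x^\perp$ is the rest of the data. The constraints are:

- **(A1)** $w_{k,a}w_{k,a'}=1_{a=a'}w_{k,a}$, $\ \sum_aw_{k,a}=1$, and $\ \mathrm Ew_{\cdot,a}=\mu(\{a\})$.
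- **(A2)** $\langle u,x'\rangle=y+m^{p-1}$ and $\mathrm Em^p\le(C_0\tau)^q$.
- **(A3)** For each $f:\mathcal Y\to\{0,1\}$: $\ \mathrm E[f(y)x^\perp]=\mathrm E[\xi_fx']$ and $\mathrm E\xi_f^p\le(C_0\tau)^p$.
- **(A4)** For each $f:\mathcal Y\to\{0,1\}$: $\ f(y)x^\perp=R_fx'$ and $[\![R_f]\!]\le C_0(\mu(f)^{1/q}+\tau)$.

Here $m,\xi_f\in\mathbb R^N$ and $R_f\in\mathbb R^{N\times N}$ are further variables. The bound on $[\![R_f]\!]$ is an identity of polynomials in $\xi$. We impose it coefficient by coefficient, with the coefficients of the squared polynomials as variables.

Informally, (A3) says that $x^\perp$ has conditional mean zero given $y$. Constraint (A4) says that conditioning on $y$ enlarges no linear form of $x^\perp$ by more than a constant factor.

**Lemma 7.** *For every $j$ there is an admissible $\mu$ such that $\mathcal A_\mu$ has a real solution with $u=e_j$.*

*Proof.* Take $j=1$. Let $y^\circ$ be the rounding of $s_1$, a function of $Z_1$. Let $y$ be the function of $k$ that agrees with $y^\circ$ on $\Omega_0$, and let $\mu$ be its law. For small $\epsilon$, this law is admissible and $\|y-s_1\|_q\le C\tau$. So (A1) and (A2) hold, with $m$ a real odd root.

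By (6) and pairwise independence, $b=e_1+\mathrm E[\xi s]$ for a real function $\xi$ with $\|\xi\|_p\le C\tau$. Here we used $e_1=\mathrm E[\mathrm{sgn}_1s]/\mathrm E|s_1|$ to absorb the error in scale. Put $P=\sum_{j\ne1}P_j$. Then
$$x^\perp=Ps+\mathcal Es+e_1(s_1-y)-y\,\mathrm E[\xi s].$$
The last two terms are images of $s$ under rank-one operators of certified norm at most $C\tau$. Also $(f(y)-f(y^\circ))Ps=(f(y)-f(y^\circ))KPs$, and (3) applies because $y=y^\circ$ on $\Omega_0$. Altogether,
$$f(y)x^\perp=\big(f(y^\circ)P+\mathcal E_f\big)s,\qquad[\![\mathcal E_f]\!]\le C\tau.\tag{7}$$

We have $\mathrm E[f(y^\circ)Ps]=0$. We also claim that $[\![f(y^\circ)P]\!]\le C\|f(y^\circ)\|_q$. Let $P^{z}\xi$ be the function of $Z_2,\dots,Z_n$ obtained by computing $P\xi$ in the measure conditioned on $Z_1=z$. The adjoint of $f(y^\circ)P$ maps $\xi$ to $\mathrm E_z[f(y^\circ(z))P^z\xi]$. By Hölder's inequality, the $p$th power of this is at most $\|f(y^\circ)\|_q^p\,\mathrm E_z(P^z\xi)^p$. By $(p+1)$-wise independence, the $p$th moment of $P^z\xi$ is unchanged by the conditioning. So Lemma 4 bounds it by $C\,\mathrm E[\xi^p\mid Z_1=z]$. Averaging over $z$ proves the claim.

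Substitute $s=(I+\mathcal E)^{-1}x'$ in (7). Applying $\mathrm E$ gives (A3), and applying $\mathrm E_0$ gives (A4). ∎

## 7 Solutions of the system are sparse

Let $\psi=\frac2\pi\arctan$ and $F=\psi(y)$.

**Proposition 8.** *For every $\kappa>0$ there are $W,d_0,\tau_0>0$, depending only on $\kappa,\gamma,M,\mathcal C$, with the following property. Suppose that $\tau\le\tau_0$, the blocks are $d_0$-wise independent, (6) holds and $\mu$ is admissible. Then there are at most $n^W$ characters $\chi_\alpha$, orthonormal on $\Omega$, and polynomials $c_\alpha,\bar c_\alpha$ such that $\mathcal A_\mu$ proves $\pm c_\alpha\preceq\bar c_\alpha$ and $\sum\bar c_\alpha\preceq W$ in degree $d_0$, and*
$$\tilde{\mathbb E}\,\Big\|F-\sum_\alpha c_\alpha\chi_\alpha\Big\|_2^2\le\kappa^2$$
*for every pseudo-expectation for $\mathcal A_\mu$ of degree at least $d_0$.*

We split $y$ into a sparse part and a diffuse part, pass to a limit in which both are genuine random variables, and show that the diffuse part vanishes.

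### 7.1 Consequences of the constraints

Say that a polynomial-valued function $e$ on $\Omega$ has *size* $a$ if $\mathrm E[e\xi]\preceq a(1+\mathrm E\xi^p)$. Sizes add, and an operator multiplies the size by at most any certified bound on its norm. By Young's inequality, $f(y)$ has size $\mu(|f|^q)^{1/q}$ and $m^{p-1}$ has size $C_0\tau$.

Fix $T\ge1$, write $\kappa_T$ for any quantity of the form $CT^{-c}$, and suppose $\tau\le\kappa_T$. Let $y_T$ be $y$ clipped to $[-T,T]$. By (6) and (A2), $\langle u,s\rangle$ has size $C$, and $\langle u,s\rangle-y_T$ has size $\kappa_T$. Testing against $\pm\mathrm{sgn}_j$ gives $u_j^2\preceq C$.

Put $g_j=P_jy_T$. For polynomials $t=(t_j)$ with $t_j^2\preceq1$, let
$$G_t=\sum_jt_jg_j,\qquad\beta_t=\frac{\mathrm E[\mathrm{sign}(y)G_t]}{\mu(|\cdot|)},\qquad v=(t_ju_j)_j.$$
We have $\langle v,s\rangle=\sum_jt_jP_j\langle u,s\rangle$. So by Lemma 4, $\langle v,x'\rangle$ has size $C$, and it differs from $G_t$ by size $\kappa_T$. Hence $\beta_t^2\preceq C$ and $\pm(\langle v,b\rangle-\beta_t)\preceq\kappa_T$. It follows that $\langle v,x^\perp\rangle$ differs from $G_t-\beta_ty_T$ by size $\kappa_T$.

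Now take the inner product of (A3) and (A4) with $v$. Any $f:\mathcal Y\to[0,1]$ is an average of indicators, and $a\mapsto a^{1/q}$ is concave. So for all such $f$,
$$\pm\mathrm E\big[f(y)(G_t-\beta_ty_T)\big]\preceq\kappa_T,\qquad f(y)(G_t-\beta_ty_T)\ \text{ has size }\ C\mu(f)^{1/q}+\kappa_T.\tag{8}$$

Let $\rho_j=\mathrm Eg_j^2/T^2$. Then $g_j^2\preceq T^2$ and $\sum\rho_j\preceq1$. For an integer $L$, put $\vartheta_j=(1-\rho_j)^L$ and $\theta_j=\vartheta_j^2$. The weight $\theta_j$ is a soft indicator that source $j$ contributes little to $y$. Univariate inequalities on $[0,1]$ give
$$0\preceq\theta_j\preceq1,\qquad\theta_j\rho_j\preceq1/L,\qquad\sum_j(1-\theta_j)\preceq2L.\tag{9}$$

Let $P'_j$ be defined like $P_j$, using only the first $\min(B,B')$ bits of $Z_j$. Here $B'=B'(T,L)$ is chosen, by (2), so that $\|s_j-P'_js_j\|_q\le1/(LT)$. Lemma 4 also applies to the $P'_j$. With independent random signs $\sigma_j$, define
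$$G=\sum_jg_j,\qquad D_l=\sum_j\theta_jg_j^l,\qquad D^\sigma=\sum_j\sigma_j\vartheta_jg_j,\qquad Y=\sum_j(1-\theta_j)P'_jy_T.$$
Write $D=D_1$, $Q=D_2$ and $\beta=\beta_\theta$. The sparse part is $Y$, the diffuse part is $D$, and $Q$ serves as the square function of $D$. We claim that
$$G-y_T\quad\text{and}\quad G-D-Y\quad\text{have size }\kappa_T.\tag{10}$$
The first assertion is the case $t_j=1$ above. For the second, $G-D-Y$ differs by size $\kappa_T$ from $\sum_j(1-\theta_j)u_j(s_j-P'_js_j)$, which has size $C/T$ by (9).

### 7.2 Passing to the limit

By a *moment* of these quantities we mean $\tilde{\mathbb E}\,\mathrm E_\sigma\mathrm E$ of a monomial in them.

**Lemma 10.** *Fix $T$. Consider a sequence of $d$-wise independent spaces satisfying (6), admissible laws, and degree-$d$ pseudo-expectations, along which $\tau\to0$, $L\to\infty$ and $d/L\to\infty$. Along a subsequence, the joint moments of $y_T,F,G,D,Q,Y,\beta$ converge to those of real random variables, denoted by the same letters. These are defined together with a random finite symmetric measure $\nu$ on $[-T,T]$, and:*

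*(a) $y_T$ has a law from $\mathcal C$ clipped to $[-T,T]$, and is independent of $(\beta,\nu)$. Also $|\beta|\le C$ and $\mathbb E\big[|G-y_T|\bigm|\nu\big]\le\kappa_T$.*

*(b) For continuous $f:\mathbb R\to[0,1]$, we have $|\mathbb Ef(y_T)(D-\beta y_T)|\le\kappa_T$ and*
$$\big\|f(y_T)\big(|D-\beta y_T|+\sqrt Q\big)\big\|_q\le C(\mathbb Ef(y_T))^{1/q}+\kappa_T.$$

*(c) $\Pr(|D|>a,\ Q<R^2)\le2e^{-a^2/2R^2}$ for all $a,R>0$.*

*(d) For $f=\psi$ and for $f=\sin(t\,\cdot)$,*
$$\mathbb E[Df(G)]=\mathbb E\int\frac{f(G+z)-f(G)}z\,\nu(dz),$$
*where the quotient means $f'(G)$ at $z=0$.*

*(e) $\mathbb E(F-\psi(Y))^2\le\kappa_T+C(\sqrt{I_T}+I_T)$, where $I_T=\mathbb E\int(1+z^2)^{-1/2}\nu(dz)$.*

The proof uses the following moment bound.

**Lemma 9.** *Let $h_j$ be a polynomial-valued function of $Z_j$ with $\pm\mathrm Eh_j^l\preceq a^l\rho_j$ for all $l\ge1$. Then $\pm\mathrm E(\sum_jh_j)^l\preceq a^l\,\mathrm{Bell}(l)$ for $l\le d$, where $\mathrm{Bell}(l)$ is the number of partitions of an $l$-element set.*

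*Proof.* Expand the power and group the terms by the partition of the $l$ factors into equal indices. By independence, a partition with $m$ blocks contributes at most $a^l(\sum\rho_j)^m\preceq a^l$. ∎

*Proof of Lemma 10.* Include all $D_l$, the variable $D^\sigma$, and the scalars $\nu_l=\mathrm ED_{l+2}$ for $l\ge0$. The variables $y_T,F,\beta,\nu_l$ are provably bounded. Lemma 9 applies to the others, with $a$ a power of $T$. The exponential generating function of the Bell numbers is entire. So a diagonal subsequence and (P1) produce the limit variables, and they have all exponential moments.

By density of polynomials, a pointwise inequality proved from $\mathcal A_\mu$ holds almost surely in the limit. Similarly, a function of size $a$ has $L_q$ norm at most $2a$. Multiplying the size inequality by squares of polynomials in the $\nu_l$ shows that its conditional $L_1$ norm given $(\nu_l)$ is also at most $2a$.

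If $\sum h_lz^l\ge0$ on $[-T,T]$, then $\sum h_l\nu_l\succeq0$. Hence, almost surely, the $\nu_l$ are the moments of a measure $\nu$ on $[-T,T]$. It is symmetric because its odd moments vanish.

(a) Independence follows from (A1), which makes $\mathrm Ef(y)$ the constant $\mu(f)$. The rest follows from admissibility, the bound $\beta_t^2\preceq C$ and (10).

(b) The statements about $D-\beta y_T$ follow from (8) with $t=\theta$. For $Q$, use (8) with $t_j=\sigma_j\vartheta_j$. By Cauchy–Schwarz, (9) and Bessel's inequality,
$$\mathrm E_\sigma\beta_t^2\preceq C\sum_j\theta_j\,T^2\rho_j\,\mathrm E(P_j\,\mathrm{sign}(y))^2\preceq CT^2/L.$$
So in the limit $\|f(y_T)D^\sigma\|_q\le C(\mathbb Ef(y_T))^{1/q}+\kappa_T$. Conditionally on $(y_T,Q)$, the variable $D^\sigma$ has second moment $Q$ and fourth moment at most $3Q^2$. Its conditional first absolute moment is therefore at least $\sqrt{Q/3}$.

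(c) By $d$-wise independence, replacing each $g_j$ by $\sigma_jg_j$ changes no fixed moment of $(D,Q)$, and it leaves $Q$ unchanged. Averaging over $\sigma$ gives
$$\mathrm E[D^{2l}h(Q)^2]\preceq(2l-1)!!\,\mathrm E[Q^lh(Q)^2]$$
for every polynomial $h$. In the limit, $D$ is conditionally symmetric given $Q$ and $\mathbb E[e^{tD}\mid Q]\le e^{t^2Q/2}$. This implies (c).

(d) First let $f$ be a polynomial. Taylor expansion and independence give
$$\mathrm E[g_jf(G)]=\sum_{l\ge1}\frac1{l!}\,\mathrm E[g_j^{l+1}]\;\mathrm Ef^{(l)}(G-g_j).$$
The same expansion and Lemma 9 give $\pm\big(\mathrm Ef^{(l)}(G)-\mathrm Ef^{(l)}(G-g_j)\big)\preceq C_{f,T}\,\rho_j$. So $\mathrm E[Df(G)]$ differs from $\sum_{l\ge1}\nu_{l-1}\mathrm Ef^{(l)}(G)/l!$ by at most $C_{f,T}\sum\theta_j\rho_j^2\preceq C_{f,T}/L$. This proves the identity for polynomials. It extends to $\sin(t\,\cdot)$ by the exponential moments. It extends to $\psi$ because $\arctan x=\int_0^\infty e^{-t}\sin(tx)\,dt/t$.

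(e) Write $z=zh(z)+z^3J(z)$, where the even polynomials $h,J$ approximate $1/(1+z^2)$ on $[-T,T]$. Accordingly $D=D'+D''$, with
$$D'=\sum_j\theta_jg_jh(g_j),\qquad D''=\sum_j\theta_jg_j^3J(g_j).$$
Orthogonality gives $\mathbb ED'^2\le\mathbb E\int h^2d\nu$. For a polynomial $J_1\ge|zJ(z)|$ on $[-T,T]$, we have $\pm D''\preceq\sum\theta_jg_j^2J_1(g_j)$, so $\mathbb E|D''|\le\mathbb E\int J_1\,d\nu$. Refining the approximations gives $\mathbb E|D|\le\sqrt{I_T}+I_T$. Now use (10), the bound $|F-\psi(y_T)|\le1/T$, and the fact that $\psi$ is bounded and Lipschitz. ∎

### 7.3 The diffuse part vanishes

**Lemma 11.** *For any choice of limits as in Lemma 10, one for each integer $T$, we have $I_T\to0$ as $T\to\infty$.*

*Proof.* Suppose $I_T$ stays away from zero along a subsequence. By (b) with $f=1$, the variables $D$ and $\sqrt Q$ are bounded in $L_q$. So we may assume that $(y_T,D,Q,\beta)$ converges in law to $(y,D_\infty,Q_\infty,\beta_\infty)$. The law of $y$ is in $\mathcal C$, and $y$ is independent of $\beta_\infty$. Put $\bar\beta=\mathbb E\beta_\infty$ and $\bar\nu_T=\mathbb E\nu$.

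Let $f$ be as in (d). By (a), (b) and Hölder's inequality, the left side of (d) tends to $\bar\beta\,\mathbb E[yf(y)]$. On the right side, the integrand is Lipschitz in $G$ with constant $C_f(1+z^2)^{-1/2}$. So (a) lets us replace $G$ by $y_T$, which is independent of $\nu$:
$$\bar\beta\,\mathbb E[yf(y)]=\int\mathbb E\,\frac{f(y_T+z)-f(y_T)}z\;\bar\nu_T(dz)+o(1)(1+I_T).\tag{11}$$
For $f=\psi$ the integrand is at least $c(1+z^2)^{-1/2}$, since $\Pr(|y_T|\le2)\ge1/2$. Hence $I_T$ is bounded and $\bar\beta>0$.

*The law of $y$ is infinitely divisible.* Let $\phi$ be its characteristic function, which is real. Put $\Psi_T(t)=\int z^{-1}\sin(tz)\,\bar\nu_T(dz)$. Since $I_T$ is bounded, the functions $\Psi_T$ are uniformly bounded on compact sets. For $f=\sin(t\,\cdot)$, equation (11) reads
$$-\bar\beta\,\phi'(t)=\phi(t)\Psi_T(t)+o(1).$$
By Grönwall's inequality $\phi$ has no zeros. Dividing by $\phi$ and integrating,
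$$\phi(t)=\lim_T\exp\Big(-\frac1{\bar\beta}\int\frac{1-\cos tz}{z^2}\,\bar\nu_T(dz)\Big).$$
This is a limit of infinitely divisible characteristic functions.

*The law of $y$ is subgaussian.* Choose $\beta_0>0$ with $c_0:=\Pr(\beta_\infty>\beta_0)>0$. Statement (c) passes to the weak limit. From (b) and Fatou's lemma, for every $a>0$,
$$\mathbb E\big[\big(|D_\infty-\beta_\infty y|+\sqrt{Q_\infty}\big)^q;\ |y|>a\big]\le C\Pr(|y|>a).$$
The event $\{|y|>a,\ \beta_\infty>\beta_0\}$ has probability $c_0\Pr(|y|>a)$. By Markov's inequality there is $R$, independent of $a$, such that $|D_\infty-\beta_\infty y|+\sqrt{Q_\infty}<R$ on at least half of this event. On that half, $|D_\infty|>\beta_0a-R$ and $Q_\infty<R^2$. So for $a>R/\beta_0$, (c) gives
$$\Pr(|y|>a)\le\frac4{c_0}\exp\Big(-\frac{(\beta_0a-R)^2}{2R^2}\Big).$$

By (P2), $y$ is Gaussian. This contradicts the choice of $\mathcal C$. ∎

*Proof of Proposition 8.* For each $T$, choose a polynomial $\Phi_T$ such that $\mathbb E(\Phi_T(Y)-\psi(Y))^2\le1/T$ for every real random variable $Y$ with $|\mathbb EY^l|\le T^l\,\mathrm{Bell}(l)$ for all $l$. To find one, approximate $\psi$ on a long interval by a trigonometric polynomial bounded by $2$, and truncate its Taylor series.

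Our $Y$ is a combination of at most $n2^{B'}$ characters. The coefficient of a character of block $j$ is $(1-\theta_j)\mathrm E[y_T\chi_\alpha]$, which lies provably between $\pm T(1-\theta_j)$. By (9), these bounds sum to at most $2LT2^{B'}$. Expansions of this kind are closed under sums and products. So for fixed $T$ and $L$, the function $\Phi_T(Y)$ has the form $\sum c_\alpha\chi_\alpha$ required in the proposition, with $W=W(T,L)$ and any large $d_0$.

Suppose the proposition fails for some $\kappa$. Then for all $T$ and $L$ there are examples, with $\tau$ arbitrarily small and $d$ arbitrarily large, in which $\tilde{\mathbb E}\|F-\Phi_T(Y)\|_2^2>\kappa^2$. For each $T$, Lemma 10 gives a limit with
$$\kappa^2\le\mathbb E(F-\Phi_T(Y))^2\le\kappa_T+C(\sqrt{I_T}+I_T).$$
For large $T$ this contradicts Lemma 11. ∎

## 8 Enumerating the solutions

In this section vectors in $\mathbb R^N$ carry the inner product $\langle f,g\rangle=\mathrm Efg$ and its norm. We first show how to find a direction in which a pseudo-expectation takes large values, even if it does so very rarely.

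**Lemma 12.** *Let $r$ be a vector of $N$ linear polynomials with $\|r\|^2\preceq1$, and let $\tilde{\mathbb E}$ have degree at least $8$. Suppose that $\tilde{\mathbb E}\langle h,r\rangle^4\ge\rho\,\tilde{\mathbb E}\langle h,r\rangle^2>0$ for some unknown $h$ with $\|h\|\le1$. Then in expected time $N^{O(1/\rho^2)}$ one can find a unit vector $\ell$ with*
$$\tilde{\mathbb E}\langle\ell,r\rangle^4\ge(\rho/32)^2\,\tilde{\mathbb E}\langle\ell,r\rangle^2>0.$$

*Proof.* Work in orthonormal coordinates. Let $v=\tilde{\mathbb E}\langle h,r\rangle^2$ and $\lambda=16v/\rho$. Let $\Pi$ project onto the eigenspaces of $\tilde{\mathbb E}rr^T$ with eigenvalue at most $\lambda$. There are at most $N+1$ possibilities for $\Pi$, and the algorithm tries all of them.

Write $h'=\Pi h$ and $h''=h-h'$. Then $\|h''\|^2\le v/\lambda$, so $\tilde{\mathbb E}\langle h'',r\rangle^4\le\|h''\|^2v\le\rho v/16$. Since $(a+a')^4\preceq8a^4+8a'^4$,
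$$\tilde{\mathbb E}\langle h',r\rangle^4\ge\rho v/16=\rho^2\lambda/256.$$

Give the quadratic forms in $r$ the inner product $\tilde{\mathbb E}[ff']$, and discard null vectors. Let $f_1,f_2,\dots$ be an orthonormal basis. Put $M_i=\tilde{\mathbb E}[f_i\,\Pi rr^T\Pi]$. The algorithm takes a top eigenvector $\ell$ of $\sum g_iM_i$, with independent standard Gaussians $g_i$. It repeats until the desired inequality holds.

The law of this matrix does not depend on the basis, so take $f_1$ to be a positive multiple of $\langle h',r\rangle^2$. Then $\lambda_{\max}(M_1)\ge h'^TM_1h'\ge\rho\sqrt\lambda/16$. For every unit vector $e$, Parseval's identity gives
$$\sum_i\|M_ie\|^2=\tilde{\mathbb E}\big[\langle e,\Pi r\rangle^2\|\Pi r\|^2\big]\le\lambda.$$
By (P4), $\|\sum_{i\ge2}g_iM_i\|\le C\sqrt{\lambda\log N}$ with probability at least $1/2$. Independently, $g_1\ge64C\sqrt{\log N}/\rho$ with probability $N^{-O(1/\rho^2)}$.

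When both events occur, $\ell=\Pi\ell$ and $\ell^TM_1\ell\ge\rho\sqrt\lambda/32$. Cauchy–Schwarz then gives $\tilde{\mathbb E}\langle\ell,r\rangle^4\ge(\rho/32)^2\lambda$. On the other hand, $\tilde{\mathbb E}\langle\ell,r\rangle^4\le\tilde{\mathbb E}\langle\ell,r\rangle^2\le\lambda$. ∎

Given a small $\zeta>0$, let $W$ come from Proposition 8 with $\kappa=\zeta/2$. Set $\rho=(\zeta^2/4W)^4$ and $a=\rho/32$.

> **Algorithm 2 (Enumeration).** Start with an empty list $\mathcal L$. For each admissible $\mu$, call Explore$(\{0\})$. All pseudo-expectations have degree $d$.
>
> Explore$(U)$, for a subspace $U\subseteq\mathbb R^N$:
> 1. For each $F_0$ in a $\zeta$-net of the unit ball of $U$: if $\mathcal A_\mu\cup\{\|F-F_0\|^2\le4\zeta^2\}$ has a pseudo-expectation, add $\tilde{\mathbb E}u$ to $\mathcal L$.
> 2. If $\dim U>4/a^2$, return. Otherwise let $r$ be the projection of $F$ onto $U^\perp$, and let $\mathcal A'=\mathcal A_\mu\cup\{\|r\|^2\ge\zeta^2\}$.
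> 3. While $\mathcal A'$ has a pseudo-expectation: find a unit $\ell\perp U$ with $\tilde{\mathbb E}\langle\ell,r\rangle^4\ge a^2\,\tilde{\mathbb E}\langle\ell,r\rangle^2>0$; add the constraint $\langle\ell,r\rangle^2\le a^2/4$ to $\mathcal A'$; and call Explore$(U+\mathbb R\ell)$.

**Lemma 13 (Correctness of Algorithm 2).** *There is $c_1>0$, depending only on $\gamma,M,\mathcal C$, such that for every $\eta_1>0$ the following holds for suitable constants $\zeta,\tau,d,\delta,\epsilon$ and $N=\mathrm{poly}(n)$. With probability at least $0.95$, Algorithm 2 applied to the output of Algorithm 1 runs in polynomial time, and:*

*(i) every $u\in\mathcal L$ has $\|u\|_S\le C$ and $\|u\|_\infty\ge c_1$;*

*(ii) for every $j$, some $u\in\mathcal L$ has $\|u-e_j\|_S\le\eta_1$.*

*Proof.* We use Proposition 8 with three values of $\kappa$, namely $\zeta/2$, $a/16$ and a constant $\kappa_0$ defined below. Choose $\tau\le\zeta$ small enough and $d$ large enough for all three, with room for one reweighting.

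*Step 3 can be carried out.* Take $\kappa=\zeta/2$ and put $r_\alpha=\mathrm E[r\chi_\alpha]$. Since $\|r\|^2=\langle r,F\rangle$, Cauchy–Schwarz gives $\tilde{\mathbb E}\sum c_\alpha r_\alpha\ge\zeta^2/2$. With $\lambda=\zeta^2/4W$ we have
$$c_\alpha r_\alpha\preceq\bar c_\alpha(\lambda+r_\alpha^4/\lambda^3)\preceq\lambda\bar c_\alpha+Wr_\alpha^4/\lambda^3.$$
Hence $\sum\tilde{\mathbb E}r_\alpha^4\ge\lambda^4=\rho$. Also $\sum r_\alpha^2\preceq\|r\|^2\preceq1$. So Lemma 12 applies with $h=\mathrm E_0\chi_\alpha$ for some $\alpha$. Projecting its output onto $U^\perp$ and normalizing preserves the inequality.

*The loop is short.* In one round, let $\Xi=\langle\ell,r\rangle$ and consider the weights $w_\pm=\Xi^2(\Xi\pm a)^2$. Then
$$\tilde{\mathbb E}[w_+\Xi]-\tilde{\mathbb E}[w_-\Xi]=4a\,\tilde{\mathbb E}\Xi^4,\qquad\tilde{\mathbb E}w_++\tilde{\mathbb E}w_-\le4\,\tilde{\mathbb E}\Xi^4.$$
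So under one of the two reweightings, the mean $\bar r$ of $r$ satisfies $|\langle\ell,\bar r\rangle|\ge a$. Every later round produces a mean whose inner product with $\ell$ is at most $a/2$ in absolute value. Thus the means from different rounds are at least $a/2$ apart.

Apply Proposition 8 with $\kappa=a/16$ to the reweighted pseudo-expectations, and call its constant $W'$. Each $\bar r$ is within $a/16$ of the projection onto $U^\perp$ of $\mathrm{conv}\{\pm W'\chi_\alpha\}$. By (P5), there are at most $n^{O(1)}$ rounds. The recursion has constant depth, so the expected running time is polynomial. By Markov's inequality, the time is polynomial with probability at least $0.99$.

*Every source is reached.* Let $(y^*,F^*)$ come from the solution in Lemma 7. Suppose $F^*$ is at distance at least $\zeta$ from $U$. The loop stops only when $\mathcal A'$ is infeasible, so some $\ell$ has $\langle\ell,F^*\rangle^2>a^2/4$. Follow that branch. Since $\|F^*\|\le1$, this can happen fewer than $4/a^2$ times. So step 1 eventually tries an $F_0$ within $2\zeta$ of $F^*$, and that program is feasible.

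*The outputs are accurate.* Below, $o(1)$ refers to $\zeta\to0$. Consider any feasible program in step 1, with output $\bar u=\tilde{\mathbb E}u$, and put $\bar y=\tilde{\mathbb E}y$. By (A2), $\|\langle\bar u,x'\rangle-\bar y\|_q\le C\tau$. So $\|\bar u\|_S\le C$, by (5) and (6).

Let $\tilde y$ be a random function with $\Pr(\tilde y_k=t)=\tilde{\mathbb E}w_{k,t}$. For a uniform index its value has law $\mu$, and $\mathbb E\|\psi(\tilde y)-F_0\|^2\le4\zeta^2$. Any two random functions with these two properties are within $o(1)$ in $L_1$. This is because $\psi^{-1}$ is uniformly continuous on compact subsets of $(-1,1)$ and $\mu$ has a bounded $q_1$th moment.

Comparing $\tilde y$ with an independent copy gives
$$\|\psi(\langle\bar u,x'\rangle)-F_0\|_1=o(1).\tag{12}$$
If $\|F^*-F_0\|\le2\zeta$, comparing $\tilde y$ with $y^*$ gives $\|\bar y-y^*\|_1=o(1)$. By (5) and (6), this proves (ii).

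*The outputs have a large coordinate.* For small $\tau$, the standard deviation of $\psi$ under every admissible law is at least a constant $4\kappa_0>0$. Let $W_0$ be the constant of Proposition 8 for $\kappa_0$. It does not depend on $\zeta$.

For $\zeta\le\kappa_0/2$, the function $F_0$ has standard deviation at least $3\kappa_0$. It is also within $2\kappa_0$ of $\sum(\tilde{\mathbb E}c_\alpha)\chi_\alpha$. Taking the inner product with $F_0-\mathrm EF_0$ shows that $|\mathrm EF_0\chi_\alpha|\ge3\kappa_0^2/W_0$ for some nonempty $\alpha$.

Apply (P6) to all the polynomially many characters of order at most $d$, with $N$ large enough that every error is below $\zeta$ with probability at least $0.99$. Together with (12), (6) and Lemma 3, this gives
$$|\mathbb E\,\psi(\langle\bar u,S\rangle)\chi_\alpha|\ge\kappa_0^2/W_0=:c_1.$$
If $\alpha$ involves block $j$, setting $\bar u_j$ to zero makes this expectation vanish, and changes it by at most $|\bar u_j|$. Hence $|\bar u_j|\ge c_1$. ∎

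## 9 Symmetrization

As in [AGNR15], we pair up the observations and subtract. This at most doubles the fraction of outliers. The differences follow an ICA model with symmetric sources $(S_j-S'_j)/a_j$ and columns $a_jA_j$, where $S'$ is an independent copy of $S$ and $a_j=\mathbb E|S_j-S'_j|\in[1,2]$.

Regularity is preserved. Let $V$ and $\bar V$ be the truncated variances of $S_j$ and $S_j-S'_j$. Then $\bar V\le4V$. Restricting to the event $|S'_j|\le2$ gives $V\le4\bar V+16$. Also $\bar V(1)\ge c$, by $a_j\ge1$ and the bounded $q_1$th moment. So $V$ and $\bar V$ are comparable on $[1,\infty)$, and the new sources are $(\gamma,C)$-regular.

Non-Gaussianity is preserved as well. Consider the $(\gamma,M)$-regular laws at Kolmogorov distance at least $\Delta$ from $N(0,\pi/2)$, the only centered Gaussian with first absolute moment $1$. They form a weakly compact, uniformly integrable set. Let $\mathcal C$ be its image under symmetrization and normalization. Then $\mathcal C$ is weakly compact, and by Cramér's theorem it contains no Gaussian.

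## 10 Putting things together

We work with the symmetrized model and its characteristic function $\phi$. Define
$$\mathrm{dep}(v,v')=\iint\big|\phi(tv+t'v')-\phi(tv)\phi(t'v')\big|\,e^{-|t|-|t'|}\,dt\,dt'.$$
This vanishes exactly when the two linear forms are independent. It is Lipschitz with respect to $\|\cdot\|_S$, and it is continuous under weak convergence of the joint law of the two forms.

For $\|v\|_S,\|v'\|_S\le C$, a fixed finite quadrature evaluates $\mathrm{dep}$ to any fixed accuracy. Outliers change an empirical characteristic function by $O(\epsilon)$. So by (P6), with probability at least $0.99$, the corrupted sample gives $\mathrm{dep}$ to within $\eta_1$ for all such pairs simultaneously.

> **Algorithm 3 (Robust heavy-tailed ICA).**
> 1. Symmetrize the sample. Run Algorithms 1 and 2 to obtain $x'$ and $\mathcal L$.
> 2. Accept $u\in\mathcal L$ if for every $u'\in\mathcal L$ there is $a\in\eta_1\mathbb Z\cap[-C,C]$ such that the estimate of $\mathrm{dep}(u,u'-au)$ is at most $C'\eta_1$.
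> 3. Keep a maximal set of accepted vectors whose pairwise estimated dependence is below $c_2/2$.
> 4. For each kept $u$, output $u$ and $b=\mathrm E[x'\psi(\langle u,x'\rangle)]\big/\mathrm E[\langle u,x'\rangle\psi(\langle u,x'\rangle)]$.

Here $C'$ is a large constant. The constant $c_2$ is the least dependence between $tY$ and $t'Y$, over $Y$ with law in $\mathcal C$ and $c_1\le|t|,|t'|\le C$. It is positive by compactness.

*Proof of Theorem 1.* We choose $\eta_1$, then $\zeta$, then $\tau$ and $d$, then $\delta$, and then $\epsilon$. None of these depends on $n$ or $A$. Finally we choose $B$ and $N=\mathrm{poly}(n)$. With probability at least $0.9$, the conclusions of Lemmas 6 and 13 hold and the estimates of $\mathrm{dep}$ are accurate. Below, $o(1)$ refers to $\eta_1\to0$, uniformly over all instances.

*Each source has an accepted approximation.* Suppose $\|u-e_j\|_S\le\eta_1$. For any $u'\in\mathcal L$, the forms given by $e_j$ and $u'-u'_je_j$ are independent. So the grid point $a$ nearest to $u'_j$ passes the test in step 2.

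*Each accepted vector approximates a source.* Let $u$ be accepted, and choose $j$ with $|u_j|\ge c_1$. We claim that $\|u-u_je_j\|_S=o(1)$. If not, take a sequence of counterexamples with $\eta_1\to0$. In each, apply the test to a vector $u'\in\mathcal L$ within $\eta_1$ of $e_j$.

Pass to a subsequence along which $u_j\to t\neq0$, the scalar $a$ converges, and $(S_j,\langle u-u_je_j,S\rangle)$ converges in law to an independent pair $(Y_1,Y_2)$. The law of $Y_1$ is in $\mathcal C$. The variable $Y_2$ is symmetric, and $\mathbb E|Y_2|>0$ by the uniform integrability in (5).

In the limit, $tY_1+Y_2$ and $(1-at)Y_1-aY_2$ are independent. Since $Y_1$ is not Gaussian, (P3) forces $at=1$. Thus $Y_2$ is independent of both $tY_1+Y_2$ and $tY_1$. Comparing characteristic functions in $tY_1=(tY_1+Y_2)-Y_2$ shows that the characteristic function of $Y_2$ has modulus one near the origin. So $Y_2=0$, a contradiction.

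*Exactly one vector per source is kept.* Two accepted vectors near the same source have dependence at least $c_2-o(1)$. Two near different sources have dependence $o(1)$.

*The columns are accurate.* Suppose $\|u-te_j\|_S=o(1)$ with $c_1\le|t|\le C$. Then $\|\psi(\langle u,x'\rangle)-\psi(ts_j)\|_p=o(1)$. By (5), (6) and Hölder's inequality, for every $v$,
$$\mathrm E\big[\langle v,x'\rangle\,\psi(\langle u,x'\rangle)\big]=v_j\,\mathrm E[s_j\psi(ts_j)]+o(1)\|v\|_S.$$
The factor $\mathrm E[s_j\psi(ts_j)]$ is bounded away from zero. Dividing by the case $v=u$ gives $|\langle v,tb-e_j\rangle|\le o(1)\|v\|_S$ for all $v$. This says that $tb-e_j\in o(1)\,\Gamma S$.

Finally, return to the original coordinates and the original sources, and set $\alpha_j=t/a_j$. The sources are centered, so Jensen's inequality gives
$$\mathbb E\big|\alpha_j^{-1}\langle u,X\rangle-S_j\big|\le\mathbb E\big|\alpha_j^{-1}\langle u,X-X'\rangle-(S_j-S'_j)\big|=o(1).$$
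Since $\Gamma(X-X')\subseteq2\,\Gamma X$, we also have $\alpha_jb-A_j\in o(1)\,\Gamma X$. Choose $\eta_1$ so that both errors are at most $\eta$. The running time is polynomial in $n$, and $s_M/s_m$ enters only through the number of rounds of Algorithm 1. ∎
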